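# Similarity Lock-In: A Sharp Threshold for Top-K Pull with Small Steps and High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In similarity-aware pull, each client averages its model with the $K$ most similar models in the network. Averaging itself makes models similar, so we ask whether the rule can undo a wrong choice of neighbors. We study exact cosine Top-$K$ selection with mixing weight $\alpha$, small steps, and $K\to\infty$ proportional to the network size. Losses are smooth and shared within clusters. Gradient noise is high-dimensional with nearly constant norm $\sigma$. Let $\Gamma$ be the gradient gap between clusters, measured orthogonally to the model. After one round on a random regular overlay, the behavior changes sharply at
$$\frac{K\Gamma^2}{\sigma^2}=\lambda_*(\alpha):=\frac{4\alpha(1-\alpha)}{(2-\alpha)^2}.$$
While all gaps stay below this threshold, no client changes any neighbor, and all clients follow the gradient flow of the global loss. This can last exponentially many rounds. If all gaps start above it, every client selects only its own cluster in the next round. It keeps doing so over any fixed training time if $\alpha\le2/3$ and the clusters' trajectories stay apart in direction. Without the random round, lock-in still occurs below $\lambda_*/2$ if the gradients agree at initialization and the first noise vectors are spherical.

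**Additional Key Words and Phrases:** personalized federated learning, decentralized learning, similarity-aware aggregation, phase transition

## 1 Introduction

Personalized decentralized federated learning lets each client train its own model with help from peers that hold similar data. Dogani, Khastkhodaei, Khunjush and Laoutaris [3] argue that an overlay chosen without regard to the data causes an irreducible bias. Their system, SemanticDFL, instead has each client pull the $K$ models closest to its own in cosine similarity. They assess its search by Recall@$K$ against an exact Top-$K$ oracle.

**Our Question.** The oracle compares models that its own earlier choices have mixed. Two clients may therefore look alike because of their data, or only because they have already met. *If similarity-aware pull is once given the wrong neighbors, does it leave them?* This situation arises when a system bootstraps from a random overlay, or when clients begin to differ only after training has started.

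**Challenges.**

- *Feedback.* The graph depends on the same noise that it mixes.
- *Fresh data.* Every round adds evidence about the clusters, so surviving one selection need not mean surviving the next.
- *Uncontrolled graphs.* Once clients change neighbors, small fluctuations shape the new graph. It need not be symmetric or mix well.

**Our Contribution.** We split cosine similarity into a data term and an explicit *echo* of past pulls (Lemma 4). We then compare the two terms over the whole run. To our knowledge, this gives the first sharp threshold for collaborator selection that accounts for the feedback from aggregation. Convexity is not needed.

**Our Findings.** The following hold under the assumptions of Section 2.4: dense neighborhoods, small steps, clustered smooth losses, and high-dimensional noise of nearly constant norm.

- **A sharp threshold.** After one round on a random regular overlay, that overlay remains the exact Top-$K$ graph below $\lambda_*$. Above $\lambda_*$, all its cross-cluster links are dropped at once (Theorem 1).
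- **Perfect recall without personalization.** In the locked regime Recall@$K$ equals 1, yet all clients follow the small-step limit of FedAvg.
- **Self-made overlays also lock.** Suppose gradients agree at initialization and the first noise vectors are spherical. Then, below $\lambda_*/2$, no client meets a new peer after round 1 (Theorem 2).
- **The worst mixing weight is $2/3$.** The threshold has maximum $1/2$, attained only at $\alpha=2/3$. This happens to be the default in [3].

## 2 Background and Related Work

### 2.1 Preliminaries

There are $N$ clients in clusters $\mathcal C_1,\dots,\mathcal C_C$ with proportions $\pi_c$. Client $i$ belongs to cluster $c(i)$ and has loss $F_{c(i)}:\mathbb R^M\to\mathbb R$. Put $\bar F=\sum_c\pi_cF_c$, $b=1-\alpha$ and $\nu=K/N$. All clients start at $w^0$. Round $t\ge1$ is
$$
\begin{aligned}
y_i^t&=w_i^{t-1}-\eta\,(g_i^t+\xi_i^t),\qquad g_i^t=\nabla F_{c(i)}(w_i^{t-1}),\\
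S_i^t&=\text{the $K$ indices $j\ne i$ with largest }\cos(y_i^t,y_j^t),\\
w_i^t&=b\,y_i^t+\frac{\alpha}{K}\sum_{j\in S_i^t}y_j^t .
\end{aligned}\tag{1}
$$
This is the update of [3, §4.1] with oracle retrieval, one local step and uniform anchor weights. Ties are broken by any rule that depends only on the past. A round is *pure* if $S_i^t\subseteq\mathcal C_{c(i)}$ for all $i$.

Let $\bar w^t$ be the average model. Let $\bar z(s)$ and $z_c(s)$ be the gradient flows of $\bar F$ and $F_c$ started at $w^0$. With $P_w$ the projection orthogonal to $w$, define
$$\lambda_{cc'}(w)=\frac K{\sigma^2}\,\big\|P_w\big(\nabla F_c(w)-\nabla F_{c'}(w)\big)\big\|^2 .$$
Write $\lambda_{\min}$ and $\lambda_{\max}$ for its extremes over $c\neq c'$. For two clusters they coincide.

An undirected graph $H$ with neighborhoods $H_i$ is *oblivious* if, uniformly in $c$ and $i\ne j$,
$$|H_i\cap\mathcal C_c|=\pi_cK+o(K),\qquad |H_i\cap H_j|=\nu K+o(K).$$
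The second condition is a uniform form of quasi-randomness [2]. For $K=\Theta(N)$ and $K\le N/2$, a uniformly random $K$-regular graph satisfies it with probability tending to 1 (whp) [4]. It also satisfies the first condition whp by Hoeffding's inequality, since each $H_i$ is a uniform $K$-subset of the other clients.

A run is *seeded by* a $K$-regular graph $H$, fixed in advance, if $S_i^1=H_i$ and all later rounds follow (1).

### 2.2 Related Work

**Guarantees for collaborator selection.** The convergence bound in [3] takes the alignment of the oracle's neighbors as a parameter. PANM [7] observes that accumulated updates reflect past neighbors, but models similarity scores by two Gaussians determined by cluster membership. Philippenko et al. [9] prove rates for weights computed from gradients at the requesting client's model. Xu et al. [13] characterize personalization on a fixed graph. Listo Zec et al. [8] compare similarity measures experimentally.

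**Failures caused by early choices.** Werner et al. [12] point out that clustering errors can compound, and give examples with two or three clients. Sinha and Chatterjee [11] study failure and recovery caused by initialization in server-based clustering by loss. Opinion formation with nearest-neighbor graphs is studied in [1, 10], without gradient noise.

**Self-influence in high dimension.** The closest result is that of Lederman et al. [6]. For a sufficiently noisy, high-dimensional Gaussian mixture, nearly every partition is a fixed point of Lloyd's algorithm, because each point contributes to its own centroid. Our echo is a dynamic relative of that effect and appears at the same order of noise.

**Beyond the state of the art.** In [6] the data are fixed, so one iteration decides whether a partition is trapped. Here the data are renewed in every round, and both signal and echo accumulate. We find the exact threshold for this process with general smooth losses, and identify the models learned on each side.

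### 2.3 Motivation & Open Challenges

After one round on $H$, two neighbors each hold a share $\alpha/K$ of the other's noise. This lowers their squared distance by about $4\alpha b\,\eta^2\sigma^2/K$. Belonging to different clusters raises it by about $(1+b)^2\eta^2\Gamma^2$ at the next selection. The two amounts balance at
$$\lambda_*=\frac{4\alpha b}{(1+b)^2}=\frac12-\frac{(2-3\alpha)^2}{2(2-\alpha)^2}.$$
This calculation concerns round 2 only. It remains to show that no later round offers an easier escape, and that an escape lasts.

### 2.4 Assumptions

We let $K\to\infty$ with $\alpha\in(0,1)$, $C\ge2$, $L$ and $R$ fixed. The dimension, the losses and the horizon $T$ may depend on $K$.

**Assumption 1 (Clusters).** Each cluster has more than $K$ members, and each $\nabla F_c$ is $L$-Lipschitz. The point $w^0$ lies in
$$\mathcal W_R=\{w:\ 1/R\le\|w\|\le R,\ \max_c\|\nabla F_c(w)\|\le R\}.$$

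**Assumption 2 (Scaling).** $N=O(K)$, $\sigma^2=\Theta(K)$ and $\eta K^{3/2}\to0$.

**Assumption 3 (Noise).** Reveal the $\xi_i^t$ one at a time, round by round. There is an effective dimension $D$, with $K^2\log(NT)=o(D)$, such that
$$\mathbb E\big[e^{\langle u,\xi_i^t\rangle}\mid\text{past}\big]\le e^{\sigma^2\|u\|^2/(2D)}\quad\text{for all }u.$$
Moreover, whp $\max_{i,\,t\le T}\big|\|\xi_i^t\|^2-\sigma^2\big|=o(\sigma^2/K)$.

The default in [3] is $K=N/10$. The scaling $\sigma^2=\Theta(K)$ puts gaps of constant size in the critical range.

If $K^2\log(NT)=o(D)$, Assumption 3 holds for independent uniform vectors on the sphere of radius $\sigma$, with $D=M$. It also holds for independent centered Gaussians whose covariances have trace $\sigma^2$ and norm at most $\sigma^2/D$. For these, the squared norm deviates by more than $2\sigma^2(\sqrt{x/D}+x/D)$ with probability at most $2e^{-x}$ [5].

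### 2.5 Scope and Limitations

Our results are asymptotic and concern the oracle that SemanticDFL's search approximates. We do not treat sparse signatures, softmax weights, churn or unequal noise levels. We do not claim that the experiments in [3] lie in the locked regime.

## 3 The Echo of Past Pulls

### 3.1 Overview

Multiply the losses and noise by $\sqrt K/\sigma$, and divide $\eta$ by the same factor. This preserves the iterates and $\lambda$, and changes the constants by bounded factors. We therefore take $\sigma^2=K$ in all lemmas and proofs. All $O(\cdot)$ and $o(\cdot)$ bounds are uniform over clients and rounds, and $o(t)$ means $t\cdot o(1)$.

Let $A_t(i,j)=\mathbf 1[j\in S_i^t]/K$ and $W_t=bI+\alpha A_t$. For a given round $t$ and $0\le n<t$, let $\varphi_{i,n}$ be row $i$ of $W_{t-1}\cdots W_{t-n}$. In particular, $\varphi_{i,0}$ is the unit row vector $e_i$. Stacking the clients' vectors as rows and unrolling (1) gives
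$$y_i^t=w^0-\eta\sum_{n<t}\varphi_{i,n}\,(g^{t-n}+\xi^{t-n}).\tag{2}$$

Let $\ell_{ij}^s=\mathbf 1[j\in S_i^s]+\mathbf 1[i\in S_j^s]$ count the links between $i$ and $j$. Define the signal gain and the *echo* by
$$m_t=\sum_{n=0}^{t-1}b^n,\qquad E_{ij}^t=2\alpha\sum_{n=1}^{t-1}b^{2n-1}\sum_{s=t-n}^{t-1}\ell_{ij}^s .\tag{3}$$
Round $s$ is *close to $H$* if, for every $i$, both $S_i^s$ and $\{j:i\in S_j^s\}$ differ from $H_i$ in $o(K)$ elements.

### 3.2 Noise and Mixing

**Lemma 1 (Near-orthogonality).** *Whp the following hold for rounds $s\le T$. For all real coefficients $a=(a_{is})$, including those that depend on the noise,*
$$\Big\|\sum_{i,s}a_{is}\xi_i^s\Big\|^2=K\|a\|_2^2+o(1)\|a\|_1^2 .$$
*Also, $\langle\xi_i^s,u\rangle=o(1)\|u\|$ whenever $u$ is $w$ or $\nabla F_c(w)$ with $w\in\{w^0,\bar w^{s-1}\}$.*

*Proof.* If $u$ is determined before $\xi_i^s$ is revealed, then
$$\Pr\big(|\langle u,\xi_i^s\rangle|>\varepsilon\|u\|/\sqrt K\big)\le2e^{-\varepsilon^2D/(2K^2)}.$$
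Apply this to the listed vectors and to all earlier noise vectors. There are $O(N^2T^2)$ events, so a union bound succeeds for some $\varepsilon\to0$. By the norm condition in Assumption 3, the Gram matrix of the noise is then $KI+o(1)$ entrywise. ∎

We work on this event from now on.

**Lemma 2 (Arbitrary graphs).** *Let $q_n=1-b^{2n}-2n\alpha b^{2n-1}$. For any sequence of pull graphs,*
$$b^{2n}\le\|\varphi_{i,n}\|_2^2\le b^{2n}+\frac{q_n}K,\qquad \Big\|\sum_{n<t}\varphi_{i,n}\xi^{t-n}\Big\|=O(\sqrt K)+o(t).$$

*Proof.* Expand the product of the matrices $bI+\alpha A_s$. Every nonempty product of $A$'s is stochastic with entries at most $1/K$, and a single $A_s$ has zero diagonal. Hence $\varphi_{i,n}=b^ne_i+r$, where $r\ge0$ and
$$\|r\|_1=1-b^n,\qquad \|r\|_\infty\le\frac{1-b^n}K,\qquad r(i)\le\frac{1-b^n-n\alpha b^{n-1}}K .$$
Thus $0\le2b^nr(i)+\|r\|_2^2\le q_n/K$. By Lemma 1, the noise sum has squared norm $O(K+t)+o(t^2)$. Finally, $\sqrt t\le\sqrt K+t/\sqrt K$. ∎

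**Lemma 3 (Oblivious graphs).** *Suppose rounds $1,\dots,t-1$ are close to an oblivious graph $H$. For $i\ne j$, put $\Delta_n=\varphi_{i,n}-\varphi_{j,n}$. Then:*

*(a) $\sum_{n<t}(n+1)\|\Delta_n\|_1=O(1)$.*

*(b) $K\sum_{n<t}\|\Delta_n\|_2^2=a_t-E_{ij}^t+o(1)$, where $a_t$ does not depend on $i,j$.*

*(c) $\sum_{n<t}\Delta_n\mathbf 1_{\mathcal C_c}=m_t\big(\mathbf 1[i\in\mathcal C_c]-\mathbf 1[j\in\mathcal C_c]\big)+o(1)$.*

*Proof.* The entries of $A_sA_{s'}$ and $A_sA_{s'}^\top$ count common neighbors, divided by $K^2$. They therefore equal
$$\frac{\nu+o(1)}K\ \text{ off the diagonal},\qquad \frac{1+o(1)}K\ \text{ on the diagonal}.\tag{4}$$

(a) By (4), every entry of $W_sW_{s'}$ is at least $\alpha^2/(2N)$. Subtracting this constant from each entry does not change the action on zero-sum row vectors. It leaves a nonnegative matrix with row sums $1-\alpha^2/2$. Hence $\|\Delta_n\|_1=O(\rho^n)$ with $\rho=\sqrt{1-\alpha^2/2}\in(b,1)$.

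(b) Put $r_n=\Delta_n-b^n(e_i-e_j)$. Then $r_{n+1}=br_n+\alpha\Delta_nA_{t-n-1}$, so $\|r_n\|_\infty=O(\rho^n/K)$. It follows that
$$K\|\Delta_n\|_2^2-2Kb^{2n}=2Kb^n\big(r_n(i)-r_n(j)\big)+K\|r_n\|_2^2=O(\rho^{2n}).\tag{5}$$

Left multiplication by an $A_s$ averages $K$ entries of a column, at most one of them diagonal. So by (4), all entries of a product of three or more $A$'s equal $(\nu+o(1))/K$. For fixed $n$ we obtain, entrywise,
$$r_n=\alpha b^{n-1}\sum_{s=t-n}^{t-1}(e_i-e_j)A_s+\binom n2\alpha^2b^{n-2}\,\frac{1-\nu}K\,(e_i-e_j)+o(1/K).$$
By (4) and $N=O(K)$, we have $K\|r_n\|_2^2=2(1-\nu)n^2\alpha^2b^{2n-2}+o(1)$. Thus (5) equals
$$2(1-\nu)n(2n-1)\alpha^2b^{2n-2}-2\alpha b^{2n-1}\sum_{s=t-n}^{t-1}\ell_{ij}^s+o(1).$$
By the bound in (5), the errors are dominated by a summable sequence in $n$. Their sum is therefore $o(1)$, uniformly in $t$.

(c) Every nonempty product of $A$'s maps $\mathbf 1_{\mathcal C_c}$ to a vector with entries $\pi_c+o(1)$. Hence, uniformly in $n$,
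$$\varphi_{i,n}\mathbf 1_{\mathcal C_c}=b^n\mathbf 1[i\in\mathcal C_c]+(1-b^n)\pi_c+o(1).\tag{6}$$
Subtract the same identity for $j$ and sum over $n$. The errors are again dominated by $O(\rho^n)$. ∎

### 3.3 What Cosine Similarity Measures

Client $i$ selects the $K$ smallest values of
$$d_{ij}^t=2\eta^{-2}\|\bar w^{t-1}\|^2\big(1-\cos(y_i^t,y_j^t)\big).$$

**Lemma 4 (Signal and echo).** *Suppose rounds $1,\dots,t-1$ are close to an oblivious graph and $\bar w^0,\dots,\bar w^{t-1}\in\mathcal W_R$. Then for $s\le t$, all $y_i^s$ and $w_i^s$ lie within $O(\eta\sqrt K)$ of $\bar w^{s-1}$. For $i\ne j$,*
$$d_{ij}^t=a_t-E_{ij}^t+m_t^2\,\lambda_{c(i)c(j)}(\bar w^{t-1})+o(1).\tag{7}$$

*Proof.* *Diameter.* Let $C_0$ be twice the bound in Lemma 3(a). Suppose the models have diameter at most $C_0\eta\sqrt K$ before round $s$. Then all gradients through round $s$ have norm at most $R+o(1)$, so each gradient plus its noise has norm at most $2\sqrt K$. By (2), the diameter bound also holds in round $s$. Induction proves the first claim.

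*Linearization.* Put $x=\bar w^{t-1}$. The first claim gives
$$g_k^{t-n}=\nabla F_{c(k)}(x)+O\big((n+1)\eta\sqrt K\big).$$
By (2) and Lemma 3(a,c),
$$(y_j^t-y_i^t)/\eta=Z+G+O(\eta\sqrt K),$$
where
$$Z=\sum_n\Delta_n\xi^{t-n},\qquad G=m_t\big(\nabla F_{c(i)}(x)-\nabla F_{c(j)}(x)\big)+\sum_co(1)\nabla F_c(x).$$
Here $\|Z\|=O(\sqrt K)$ and $\|G\|=O(1)$.

*Cross terms.* Replacing $\bar w^{t-n-1}$ by $x$ changes the inner products for $\xi_k^{t-n}$ in Lemma 1 by $O(n\eta K)=o(n)$. Lemma 3(a) then gives $\langle Z,x\rangle=o(1)$ and $\langle Z,G\rangle=o(1)$. By Lemmas 1 and 3(b), $\|P_x(Z+G)\|^2$ equals the right side of (7).

*Cosine.* Write $\hat y=y/\|y\|$, so that $2(1-\cos(y,y'))=\|\hat y-\hat y'\|^2$. The derivative of $y\mapsto\hat y$ is $P_y/\|y\|$, which is $O(1)$-Lipschitz near $x$. For $y,y'$ within $O(\eta\sqrt K)$ of $x$, this gives
$$\|x\|(\hat y-\hat y')=P_x(y-y')+O(\eta^2K).\tag{8}$$
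Thus $d_{ij}^t=\|P_x(Z+G)\|^2+O(\eta K^{3/2})$, and the last term is $o(1)$. ∎

## 4 Theoretical Analysis

### 4.1 The threshold

Signal and echo both grow with time. The next lemma shows that their ratio is never more favorable to the signal than in round 2.

**Lemma 5 (Round 2 is the best chance).** *For $t\ge2$,*
$$4\alpha\sum_{n=1}^{t-1}nb^{2n-1}\ \ge\ \lambda_*m_t^2,$$
*with equality at $t=2$ and in the limit $t\to\infty$.*

*Proof.* The two sides are $4\alpha b/(1-b^2)^2$ times $1-tb^{2t-2}+(t-1)b^{2t}$ and $(1-b^t)^2$, respectively. These factors differ by
$$2b^t+(t-2)b^{2t}-t\,b^{2t-2}.$$
This is nonnegative by the AM–GM inequality applied to two copies of $b^t$ and $t-2$ copies of $b^{2t}$. It vanishes at $t=2$ and tends to zero. ∎

**Lemma 6 (Tracking).** *Fix $\tau>0$ and let $t\le\min(T,\tau/\eta)$.*

*(a) Under the hypotheses of Lemma 4, $y_i^t=\bar z(\eta t)+o(1)$.*

*(b) If rounds $2,\dots,t-1$ are pure, then $\|y_i^t-z_{c(i)}(\eta t)\|\le\eta\big(O(\sqrt K)+o(t)\big)$.*

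The proof is in Appendix A.

**Theorem 1 (Sharp lock-in threshold).** *Fix $\delta,\gamma,\tau>0$. Suppose Assumptions 1–3 hold with $T\ge\tau/\eta$, and the run is seeded by a $K$-regular oblivious graph $H$. Then whp the following hold.*

*(a) **Lock-in.** Let $\mathcal L=\{w\in\mathcal W_R:\lambda_{\max}(w)\le\lambda_*-\delta\}$. If $t\le T$ and $\bar w^0,\dots,\bar w^{t-1}\in\mathcal L$, then $S_i^t=H_i$ for every $i$. If $\bar z(s)\in\mathcal L$ for all $s\le\tau$, then*
$$S_i^t=H_i\quad\text{and}\quad w_i^t=\bar z(\eta t)+o(1)\qquad\text{for all }i\text{ and }t\le\tau/\eta.$$

*(b) **Escape.** If $\lambda_{\min}(w^0)\ge\lambda_*+\delta$, then round 2 is pure.*

*(c) **Persistence.** In case (b), suppose also that $\alpha\le2/3$. Suppose that for $s\le\tau$ the flows $z_c(s)$ stay in $\mathcal W_R$ and satisfy $\|\hat z_c(s)-\hat z_{c'}(s)\|\ge\gamma s$ for $c\ne c'$. Then every round $2\le t\le\tau/\eta$ is pure, and $w_i^t=z_{c(i)}(\eta t)+o(1)$.*

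*Proof.* (a) Induct on $t\ge2$. If all earlier rounds used $H$, then $E_{ij}^t$ is the left side of Lemma 5 for $j\in H_i$, and zero otherwise. For $j\in H_i$ and $k\notin H_i\cup\{i\}$, formula (7) gives
$$d_{ik}^t-d_{ij}^t\ \ge\ m_t^2\big(\lambda_*-\lambda_{\max}(\bar w^{t-1})\big)-o(1)\ \ge\ \delta-o(1).$$
So $S_i^t=H_i$. The error is uniform in $t$, so the induction can run to $T$.

For the second claim, note that $\lambda_{cc'}$ is $O(1)$-Lipschitz on $\mathcal W_{2R}$. Run the same induction with $2R$ and $\delta/2$. At each step, Lemma 6(a) places $\bar w^t$ within $o(1)$ of $\bar z(\eta t)$, and hence inside the enlarged set.

(b) We have $\bar w^1=w^0+o(1)$ and $0\le E_{ij}^2\le4\alpha b=\lambda_*m_2^2$. By (7), each peer in $i$'s cluster has $d_{ij}^2\le a_2+o(1)$. Each other peer has $d_{ik}^2\ge a_2+\delta-o(1)$. There are at least $K$ peers of the first kind.

(c) See Appendix B. The argument covers every possible sequence of pure graphs. ∎

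**Remark 1 (The data suffice).** At $t=1$ there is no echo. By (7), an unseeded first round is pure whenever $\lambda_{\min}(w^0)$ is bounded away from zero. So for any fixed gap below the threshold, one gradient per client reveals the clusters, and one round of mixing hides them from the Top-$K$ rule.

**Remark 2 (Gaps that grow).** Suppose a run has stayed locked, with its average in $\mathcal W_R$, up to a round $t\ge t_0(\alpha,\delta)$ at which $\lambda_{\min}(\bar w^{t-1})\ge\lambda_*+\delta$. The proof of (b) and the limiting equality in Lemma 5 show that round $t$ is pure. For two clusters, $\lambda_*$ is therefore the exact threshold along the trajectory as well.

### 4.2 Lock-in without a seed

We now let the algorithm choose its own first graph. That graph has some one-way links, which carry half the echo of mutual links.

**Theorem 2 (No new peers).** *Fix $\delta,\tau>0$. Suppose Assumptions 1–3 hold with $T\ge\tau/\eta$, and all rounds follow (1). Suppose $\nabla F_c(w^0)$ does not depend on $c$, and the $\xi_i^1$ are independent and uniform on the sphere of radius $\sigma$. Let*
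$$\mathcal L'=\{w\in\mathcal W_R:\lambda_{\max}(w)\le\lambda_*/2-\delta\}.$$
*Then whp, for all $t\le T$ with $\bar w^0,\dots,\bar w^{t-1}\in\mathcal L'$:*

- *pairs with no link in round 1 have no link in round $t$;*
- *pairs with a mutual link in round 1 have a mutual link in round $t$;*
- *$|S_i^t\cap\mathcal C_c|=(\pi_c+o(1))K$ for all $i$ and $c$.*

*If $\bar z(s)\in\mathcal L'$ for all $s\le\tau$, these conclusions hold for all $t\le\tau/\eta$, and $w_i^t=\bar z(\eta t)+o(1)$.*

*Proof.* Appendix C shows that whp there is an oblivious $H$ such that both $\{j:\ell_{ij}^1=2\}$ and $\{j:\ell_{ij}^1\ge1\}$ differ from $H_i$ in $o(K)$ elements. Any round that satisfies the first two conclusions is therefore close to $H$, and satisfies the third.

Suppose the conclusions hold through round $t$, and $\bar w^0,\dots,\bar w^t\in\mathcal L'$. Then (7) applies at both $t$ and $t+1$. Put $v_t=\sum_{n<t}b^{2n}$. From (3),
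$$E_{ij}^{t+1}=b^2E_{ij}^t+2\alpha b\,v_t\,\ell_{ij}^t,\qquad m_{t+1}^2=b^2m_t^2+1+2bm_t .$$
Since $(1+b)b^{2t}\le2b^{t+1}$, we also have
$$1+2bm_t=\frac{1+b-2b^{t+1}}{1-b}\le\frac{(1+b)(1-b^{2t})}{1-b}=(1+b)^2v_t .$$
Hence $2\alpha b\,v_t\ge(\lambda_*/2)(1+2bm_t)$.

Take peers $j\in S_i^t$ and $k\notin S_i^t$ with $\ell_{ij}^t>\ell_{ik}^t$. Then $d_{ik}^t\ge d_{ij}^t$. Each $\lambda_{cc'}$ changes by $o(1)$ from $\bar w^{t-1}$ to $\bar w^t$. Therefore
$$
\begin{aligned}
d_{ik}^{t+1}-d_{ij}^{t+1}&\ge b^2(d_{ik}^t-d_{ij}^t)+2\alpha b\,v_t-(1+2bm_t)\lambda_{\max}(\bar w^t)-o(1)\\
&\ge\delta-o(1).
\end{aligned}
$$

If $\ell_{ik}^t=0$, all $K$ members of $S_i^t$ thus outrank $k$, so $k\notin S_i^{t+1}$. If $\ell_{ij}^t=2$, then $j$ outranks every peer outside $S_i^t$, so $j\in S_i^{t+1}$. Applying this at both ends of each pair completes the induction. The last claim follows from Lemma 6(a), as in Theorem 1(a). ∎

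**Remark 3 (Recall and alignment).** In both locked regimes, the oracle's neighbors have the cluster proportions of the whole population. At the current model, the mismatch between a client's gradient and its oracle neighbors' average gradient is $\|\nabla F_{c(i)}-\nabla\bar F\|+o(1)$. The alignment parameter in [3, Assumption 3] is at least this large, whatever the quality of the search.

## 5 Evaluation on Solvable Instances

This section contains consequences of the theorems. We report no experiments.

### 5.1 Two quadratic clusters

Take two equal clusters with $F_\pm(w)=\frac12\|w-w^0\mp\theta\|^2$. Let $\|w^0\|=1$, $\theta\perp w^0$ and $\|\theta\|=\Gamma/2$, with $\Gamma$ fixed. Seed the run with a random regular graph.

Suppose $K\Gamma^2/\sigma^2\le\lambda_*-\delta$. While the run is locked, mixing preserves the average. Writing $\bar\xi^s$ for the average noise,
$$\bar w^t-w^0=-\eta\sum_{n<t}(1-\eta)^n\bar\xi^{\,t-n}=o(1)$$
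by Lemma 1. So for a suitable $R$, the average never leaves $\mathcal L$. Every client remains at distance $\Gamma/2+o(1)$ from its optimum for all $T$ rounds. For example, $D=K^4$ and $\eta=K^{-2}$ allow $T=\lfloor e^K\rfloor$.

Suppose instead that $K\Gamma^2/\sigma^2\ge\lambda_*+\delta$ and $\alpha\le2/3$. The flows $w^0\pm(1-e^{-s})\theta$ satisfy Theorem 1(c). With the same parameters, the distance falls to $e^{-\tau}\Gamma/2+o(1)$ within $\tau K^2$ rounds.

### 5.2 Heterogeneity that emerges during training

Let $w^0,u,v$ be orthonormal, fix $\beta\in(0,1)$, and put $h=w-w^0$. Give two equal clusters the strongly convex losses
$$F_\pm(w)=\tfrac12\|h-u\|^2\pm\beta\langle h,u\rangle\langle h,v\rangle .$$
Their gradients agree at $w^0$, and their minimizers are $h=(u\mp\beta v)/(1-\beta^2)$. The global flow is $h=(1-e^{-s})u$, along which the gap is at most $2\beta$.

If $4\beta^2K/\sigma^2\le\lambda_*/2-\delta$ and the noise is spherical, Theorem 2 applies. The unseeded algorithm then stays at distance at least $\beta-o(1)$ from each client's optimum over any fixed training time.

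### 5.3 The personalization weight

In [3, Table 11], the personalization weight $\psi$ corresponds to $\alpha=\psi/(1+\psi)$. This gives $\lambda_*=4\psi/(2+\psi)^2$.

| $\psi$ | 0.1 | 0.5 | 1 | 2 (default) | 5 |
|---|---|---|---|---|---|
| $\lambda_*$ | 0.091 | 0.320 | 0.444 | **0.500** | 0.408 |

## 6 Conclusion

Similarity-aware pull ranks peers partly by their data and partly by its own history. For dense neighborhoods, small steps and high-dimensional noise of nearly constant norm, the two effects balance after a random seed at $K\Gamma^2/\sigma^2=4\alpha(1-\alpha)/(2-\alpha)^2$. Below this value, exact search keeps returning the oblivious overlay that it was meant to replace.

We leave open whether persistence holds down to $\lambda_*$ when $\alpha>2/3$, and whether the factor $1/2$ in Theorem 2 is needed. The sparse case $K=o(N)$ is also open.

## A Tracking the Gradient Flows (Lemma 6)

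On $[0,\tau]$ each flow has speed at most $Re^{L\tau}$. It therefore satisfies its Euler recursion with error $O(\eta^2)$ per step.

(a) Lemma 4 gives $g_k^s=\nabla F_{c(k)}(\bar w^{s-1})+o(1)$. Insert this, (6) and Lemma 2 into (2). Since $\eta t\le\tau$,
$$y_i^t=w^0-\eta\sum_{s<t}\nabla\bar F(\bar w^s)+o(1).$$
The same holds for $\bar w^t$, which is a convex combination of the $y_i^t$, and for all earlier rounds. The discrete Grönwall inequality gives the claim.

(b) Let $X_i^s=z_{c(i)}(\eta s)$, $U^s=y^s-X^s$ and $u_s=\max_i\|U_i^s\|$. Then $U^1=-\eta\xi^1+O(\eta^2)$. A pure round satisfies $W_sX^s=X^s$, while the rows of $W_1X^1-X^1$ are $O(\eta)$. So for $2\le s\le t$,
$$U^s=W_{s-1}U^{s-1}-\eta\xi^s+\varepsilon^s,$$
where each row of $\varepsilon^s$ has norm at most $L\eta u_{s-1}+O(\eta^2)+O(\eta)\mathbf 1[s=2]$. Unrolling and applying Lemma 2 gives
$$u_t\le\eta\big(O(\sqrt K)+o(t)\big)+L\eta\sum_{s<t}u_s ,$$
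and likewise for earlier rounds. Grönwall's inequality removes the sum at the cost of a factor $e^{L\tau}$. ∎

## B Persistence (Theorem 1(c))

Let $3\le t\le\tau/\eta$, and suppose rounds $2,\dots,t-1$ are pure. We show that round $t$ is pure. The claim about $w_i^t$ then follows from Lemma 6(b).

### B.1 Late rounds

By Lemma 6(b), there is a constant $C_1$ such that $\|\hat y_i^t-\hat z_{c(i)}(\eta t)\|<\gamma\eta t/4$ whenever $t\ge C_1\sqrt K$. Normalized models in one cluster are then less than $\gamma\eta t/2$ apart. Those in different clusters are more than $\gamma\eta t/2$ apart. So the round is pure.

### B.2 Early rounds

Let $t<C_1\sqrt K$. By Lemma 6(b), all models so far lie within $O(\eta\sqrt K)$ of $w^0$. Evaluating every gradient in (2) at $w^0$ therefore changes $y_i^t/\eta$ by $O(t\eta\sqrt K)$.

Pure rounds preserve vectors that are constant on clusters. Round 1 maps $\nabla F_{c(i)}$ to $b\nabla F_{c(i)}+\alpha\sum_c(\pi_c+o(1))\nabla F_c$. As $t-1+b=t-\alpha$, we get
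$$
\begin{aligned}
\frac{y_j^t-y_i^t}\eta={}&\sum_{n<t}(\varphi_{i,n}-\varphi_{j,n})\xi^{t-n}+(t-\alpha)\big(\nabla F_{c(i)}-\nabla F_{c(j)}\big)(w^0)\\
&+\sum_co(1)\nabla F_c(w^0)+O(t\eta\sqrt K).
\end{aligned}
$$
This vector has norm $O(\sqrt K)$, so the last term changes its squared norm by $O(t\eta K)=o(t)$. The noise coefficients have $\ell_1$ norm at most $2t$. Define $\tilde d_{ij}$ like $d_{ij}^t$, with $w^0$ in place of $\bar w^{t-1}$. Lemma 1 and (8) at $x=w^0$ give
$$\tilde d_{ij}=K\sum_{n<t}\|\varphi_{i,n}-\varphi_{j,n}\|_2^2+(t-\alpha)^2\lambda_{c(i)c(j)}(w^0)+o(t^2).\tag{9}$$

Let $j$ be in $i$'s cluster and $k$ outside it. For each $n$,
$$\|\varphi_{i,n}-\varphi_{j,n}\|_2^2-\|\varphi_{i,n}-\varphi_{k,n}\|_2^2\le\|\varphi_{j,n}\|_2^2-\|\varphi_{k,n}\|_2^2+2\langle\varphi_{i,n},\varphi_{k,n}\rangle .$$
The difference of squared norms on the right is zero for $n\le1$. For $n\ge2$ it is at most $q_n/K$, by Lemma 2.

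For $n\le t-2$ the inner product is zero, because the two rows are supported in different clusters. For $n=t-1$ it equals $pW_1W_1^\top p'^\top$, where $p,p'$ are probability vectors with disjoint supports. The off-diagonal entries of $W_1W_1^\top$ are at most $(2\alpha b+\alpha^2)/K=(1-b^2)/K$. Hence (9) gives
$$\tilde d_{ik}-\tilde d_{ij}\ge(\lambda_*+\delta)(t-\alpha)^2-B_t-o(t^2),\qquad B_t=2(1-b^2)+\sum_{n=2}^{t-1}q_n .$$

It remains to prove $B_t\le\lambda_*(t-\alpha)^2$. Since $\alpha\le2/3$, we have $b\ge1/3$ and $\lambda_*\ge3\alpha/4$. For $t=3$,
$$B_3=\alpha(3+3b+b^2-3b^3)\le3\alpha(1+b)\le\tfrac34\alpha(2+b)^2\le\lambda_*(3-\alpha)^2 .$$
For the inductive step, $q_t=\Pr(\mathrm{Bin}(2t,\alpha)\ge2)\le t\alpha$ by Markov's inequality. So
$$B_{t+1}-B_t\le t\alpha\le\tfrac34\alpha(2t-1)\le\lambda_*\big((t+1-\alpha)^2-(t-\alpha)^2\big).$$
Thus $\tilde d_{ik}-\tilde d_{ij}\ge\delta(t-\alpha)^2-o(t^2)>0$, and round $t$ is pure. ∎

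## C The First Graph in Theorem 2

For spherical noise, Assumption 3 forces $M\ge D$, so $\log N=o(\sqrt M)$. Write $y_i^1=x+\zeta_i$, where $x=w^0-\eta\nabla\bar F(w^0)$ and $\zeta_i=-\eta\xi_i^1$. Put
$$s=\eta\sigma,\qquad V=\|x\|^2+s^2=\Theta(1),\qquad r_i=\langle x,\zeta_i\rangle,\qquad Z_{ij}=\frac{\sqrt M}{s^2}\langle\zeta_i,\zeta_j\rangle .$$
Whp, $r_i=O(s\sqrt{\log N/M})$ and $Z_{ij}=O(\sqrt{\log N})$ for all $i\ne j$. Client $i$ ranks its peers by
$$
\begin{aligned}
\sqrt V\,\frac{\langle y_i^1,y_j^1\rangle}{\|y_j^1\|}&=\frac{\|x\|^2+r_i+r_j+\langle\zeta_i,\zeta_j\rangle}{\sqrt{1+2r_j/V}}\\
&=\|x\|^2+r_i+\frac{s^2}{\sqrt M}Z_{ij}+\frac{s^2r_j}V+O\Big(\frac{s^2\log N}M\Big).
\end{aligned}
$$
Since $s\sqrt{\log N}\to0$, the last two terms are $o(s^2/\sqrt M)$. So client $i$ ranks by $Z_{ij}+o(1)$.

Choose $h$ with $\Pr(\mathcal N(0,1)>h)=\nu$. It is bounded, since $\nu<1/2$ is bounded away from zero. Let $H$ join $i$ and $j$ when $Z_{ij}>h$.

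Given $\zeta_i$ and $\zeta_j$, the pairs $(Z_{ik},Z_{jk})$ for $k\ne i,j$ are independent and identically distributed. Represent $\zeta_k$ as a normalized Gaussian vector. Since $\cos(\zeta_i,\zeta_j)=o(1)$, the law of each pair tends uniformly to that of two independent standard normals. Hoeffding's inequality and a union bound show that $H$ is oblivious whp.

Likewise, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, for all $i$, the empirical distribution function of $(Z_{ij})_{j\ne i}$ is uniformly within $o(1)$ of the standard normal one. Hence for some $\varepsilon\to0$, whp,
$$\{j:Z_{ij}>h+\varepsilon\}\subseteq S_i^1\subseteq\{j:Z_{ij}>h-\varepsilon\}\quad\text{for all }i,$$
and the two outer sets differ in $o(N)$ elements. Because $Z_{ij}=Z_{ji}$, the same two sets enclose $\{j:\ell_{ij}^1=2\}$, $\{j:\ell_{ij}^1\ge1\}$ and $H_i$. These three sets therefore differ in $o(K)$ elements. ∎
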